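# Exact short-time joint height distribution in the 1D KPZ equation: multi-point rate function and prefactor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kardar-Parisi-Zhang (KPZ) equation with droplet initial condition at short time $t$. Let $H=(H_1,\dots,H_n)$ be the centered heights at the points $x_i\sqrt t$, with $n$ and the distinct numbers $x_i$ fixed. We prove that their joint density equals $(2\pi\sqrt t)^{-n/2}\sqrt{A(H)}\,e^{-\Phi(H)/\sqrt t}\,(1+o(1))$, uniformly for $H$ in compact subsets of $\mathbb R^n$. Both $\Phi$ and $A$ are obtained from one analytic branch of solutions of $n$ bilinear Wiener-Hopf equations. The prefactor $A$ involves a Fredholm determinant on the line, whose kernel is built from that solution. For $n=1$, $\Phi$ is the polylogarithmic rate function of Le Doussal, Majumdar, Rosso and Schehr.

---

The KPZ equation [1] is the basic continuum model of a randomly growing interface. In natural units it reads

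$$\partial_t h=\partial_x^2h+(\partial_xh)^2+\sqrt2\,\xi ,\tag{1}$$

where $\xi$ is a unit space-time white noise. We consider the droplet solution $h=\ln Z$, where $Z$ is the Itô solution of $\partial_tZ=\partial_x^2Z+\sqrt2\,\xi Z$ with $Z(x,0)=\delta(x)$. Its mean is $G_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}$, and we write $G=G_1$.

The law of the height at a single point is known at all times [2]. From it, Le Doussal, Majumdar, Rosso and Schehr [3] derived the short-time form $P(H,t)\sim e^{-\Phi_{\rm drop}(H)/\sqrt t}$, with $\Phi_{\rm drop}$ expressed through $\mathrm{Li}_{5/2}$. Krajenbrink, Le Doussal and Prolhac [4] then computed the one-point prefactor, at a physics level of rigor.

A second approach is the weak noise theory [5]. Lin and Tsai [6] proved its variational principle, which gives probabilities to logarithmic accuracy. Krajenbrink and Le Doussal [7] solved the one-point variational problem by inverse scattering. Tsai [8] made the scattering method rigorous for finitely many observation points. He evaluated the rate function for one point, under a technical assumption at large $H$. For several points, explicit exponents are known deep in the upper tail [9].

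Does the exact result of [3] extend to several points, at heights of order one and of either sign? And can one find the joint density itself, rather than its logarithm?

In this Letter we answer both questions. Fix $x_1<\dots<x_n$ and let $P(H,t)$ be the joint density of

$$H_i(t)=\ln\frac{Z(x_i\sqrt t,t)}{G_t(x_i\sqrt t)},\qquad 1\le i\le n .\tag{2}$$

We show that for bounded $H$, as $t\to0$,

$$P(H,t)=\frac{1+o(1)}{(2\pi\sqrt t)^{n/2}}\,\sqrt{A(H)}\;e^{-\Phi(H)/\sqrt t},\qquad A=\frac{\det(\partial_i\partial_j\Phi-\delta_{ij}\partial_i\Phi)}{\mathrm{Det}(1+K)} .\tag{3}$$

The additional shift $t/12$ used in [3] has no effect at this accuracy.

To define $\Phi$ and $K$, we introduce unknown real numbers $z_1,\dots,z_n$ and unknown functions $u_i,v_i$, $0\le i\le n$, with $u_0=v_n=0$. These functions belong to the Banach space of bounded, continuous, integrable functions on $[0,\infty)$. Put

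$$\alpha_i(\lambda)=1+\int_0^\infty u_i(r)e^{-\lambda r}dr,\qquad \beta_i(\lambda)=1+\int_0^\infty v_i(r)e^{\lambda r}dr .\tag{4}$$

The equations to be solved, for $1\le i\le n$ and imaginary $\lambda$, are

$$\alpha_i\beta_{i-1}-\alpha_{i-1}\beta_i=z_i\,e^{\lambda^2-\lambda x_i},\qquad u_i(0)-u_{i-1}(0)=z_iG(x_i)e^{H_i}.\tag{5}$$

With $x_0=-\infty$ and $x_{n+1}=+\infty$, the kernel is $K(y,x)=k_i(x-y)$ for $x_i<x<x_{i+1}$, where

$$k_i(r)=u_i(r)1_{r>0}+v_i(-r)1_{r<0}+\int_{\max(0,-r)}^\infty u_i(r+r')v_i(r')\,dr' .\tag{6}$$

Thus $\alpha_i\beta_i=1+\int k_i(r)e^{-\lambda r}dr$. Formula (6) also fixes the diagonal values of $K$, which enter the Fredholm series

$$\mathrm{Det}(1+K)=\sum_{m\ge0}\frac1{m!}\int_{\mathbb R^m}\det[K(y_a,y_b)]_{a,b\le m}\,dy .\tag{7}$$

**Theorem.** *Fix $n\ge1$ and $x_1<\dots<x_n$.*

*(a) There is exactly one real-analytic family $H\mapsto(z,u,v)$ of solutions of (5), defined on $\mathbb R^n$, that vanishes at $H=0$ and in which no $z_i$ is identically zero.*

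*(b) Along this family, $\ln(\alpha_i/\alpha_{i-1})=c_{i1}\lambda^{-1}+c_{i2}\lambda^{-2}+c_{i3}\lambda^{-3}+o(\lambda^{-3})$ as $\lambda\to+\infty$. The function*

$$\Phi(H)=\sum_{i=1}^n\big(x_ic_{i2}-c_{i1}-2c_{i3}\big)\tag{8}$$

*is analytic on $\mathbb R^n$, has a positive definite Hessian, and satisfies $\partial_i\Phi=-z_iG(x_i)e^{H_i}$.*

*(c) The series (7) converges absolutely. The ratio $A$ in (3) extends across the zeros of its denominator to a strictly positive analytic function on $\mathbb R^n$.*

*(d) For small $t$ the vector (2) has a log-concave density, and (3) holds uniformly for $H$ in compact subsets of $\mathbb R^n$.*

Near $H=0$ the solution has a form close to that of [3]. Set $\lambda=\mathrm ik$. For a function $\ell=\int\hat\ell(r)e^{-\mathrm ikr}dr$, let $\ell^\pm$ be the contributions of $\pm r>0$. The first equation in (5) becomes

$$\ell_i=\ln(1+y_i),\qquad y_i=z_i\exp\Big(-k^2-\mathrm ikx_i-\sum_{j<i}\ell_j^+-\sum_{j>i}\ell_j^-\Big),\tag{9}$$

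which is solved by iteration for small $z$. Then $\Phi=\Psi(z)-\sum_iz_i\partial_i\Psi$ and $G(x_i)e^{H_i}=\partial_i\Psi$, with

$$\Psi(z)=\int\frac{dk}{2\pi}\Big[-\sum_i\mathrm{Li}_2(-y_i)+\sum_{i<j}\ell_i^+\ell_j^-\Big].\tag{10}$$

For $n=1$ and $x_1=0$ this is $\Psi=-\mathrm{Li}_{5/2}(-z)/\sqrt{4\pi}$, so $\Phi$ is the analytic function $\Phi_{\rm drop}$. The height $H_c$ at which the two branches of [3] meet is a zero of $dz/dH$. For general $n$ its analogue is the set where $\det(\partial z/\partial H)=0$. Both determinants in (3) vanish there, while $\Phi$ and $A$ stay regular.

As a check, put $\Gamma_{ij}(r)=G(x_{\min(i,j)}-r)\,G(x_{\max(i,j)}+r)$. To second order in $z$,

$$\Psi\simeq\sum_iz_iG(x_i)-\frac12\sum_{i,j}z_iz_j\int_0^\infty\Gamma_{ij}\,dr,\qquad \ln\mathrm{Det}(1+K)\simeq-\sum_{i,j}z_iz_j\int_0^\infty r\,\Gamma_{ij}\,dr .$$

These two integrals are the first two coefficients of the exact covariance $\sqrt t\int_0^\infty e^{r\sqrt t}\,\Gamma_{ij}\,dr$ of the variables $G(x_i)e^{H_i(t)}$ [10]. For $n=1$ and $x_1=0$ we get $-\frac12\ln\mathrm{Det}(1+K)\simeq z^2/8\pi$, as in [4].

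*Method.* We use the Laplace method on Wiener space [11], which requires a unique and nondegenerate optimal noise. The convexity estimate needed for this is an auxiliary step. It is a deterministic form of the Toda structure found by O'Connell, O'Connell and Warren, and Corwin and Hammond [12].

Equations (5) come from the Lax pair of [7, 8]. The use of conserved charges in (8) extends a one-point identity of [7]. To compute the prefactor, we write the space-time fluctuation determinant as a time integral, in the manner of Gel'fand and Yaglom (see [13]). We then show that the integrand is the time derivative of the logarithm of a determinant on the line. Log-concavity finally turns weak convergence into convergence of densities. We obtain it from a discrete model, as was done for the Tracy-Widom laws in [14].

In conclusion, the short-time droplet distribution can be computed at any fixed number of points, up to a factor $1+o(1)$. We have not addressed the rate of convergence, nor uniformity when $|H|\to\infty$ or when points merge.

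---

# SUPPLEMENTARY MATERIAL

We prove the Theorem and formulas (9) and (10).

## 1. The weak noise problem

For $w\in L^2=L^2([0,1]\times\mathbb R)$, the propagator of $\partial_s-\partial_x^2-w$ is

$$Z_w(r,y;s,x)=G_{s-r}(x-y)\,\mathbb E\,e^{\int_r^sw(\tau,B_\tau)d\tau}=G_{s-r}(x-y)\sum_{m\ge0}\frac{\langle\chi_m,w^{\otimes m}\rangle}{m!}.$$

Here $B$ is the Brownian bridge from $(r,y)$ to $(s,x)$ for the kernel $G$, and $\chi_m$ is its $m$-time density. Integrating $\chi_m^2$ over space leaves a Dirichlet integral over the times, which gives

$$\|\chi_m\|^2\le C^m(s-r)^{m/2}\sqrt{m!}.\tag{S1}$$

Hence the ratio $Z_w/G_{s-r}$ is entire in $w$, weakly sequentially continuous in $w$, and continuous in the endpoints. On bounded sets of $w$ it equals $1+O((s-r)^{1/4})$ uniformly. For real $w$ in a bounded set it is also bounded below, by Jensen's inequality.

Let $D$ denote the derivative in $w$. At time-ordered points, the kernel of $D^mZ_w$ is a product of $m+1$ propagators. It is therefore dominated by $C^{m+1}G_{s-r}(x-y)\chi_m$.

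Put $q_w(s,x)=Z_w(0,0;s,x)$ and $f_w=\ln(q_w(1,\cdot)/G)$. We define

$$\Phi(H)=\inf\{\tfrac14\|w\|^2:\ f_w(x_i)=H_i,\ 1\le i\le n\},\tag{S2}$$

and show in Section 4 that this agrees with (8).

## 2. Convexity of $\Phi(H)$

Let $V(d)=e^d-1-d$. Consider sequences $g=(g_l)_{l\ge1}$ of locally absolutely continuous real functions vanishing at $\pm\infty$. With $d_l=g_{l+1}-g_l$, set

$$\mathcal A[g]=\sum_l\int\Big(\frac12g_l'^2+\frac l2V(d_l)\Big)dx,\qquad \|g\|^2=\sum_l\int\Big(g_l'^2+\frac l2d_l^2\Big)dx .$$

Let $\mathcal E$ be the space of those $g$ with $\|g\|<\infty$.

*The space $\mathcal E$.* Define $\hat g_l(k)$ for $k\ne0$ through the Fourier transform of $g_l'$. Then $\|g\|^2=\int e(k)\,dk/2\pi$, where $e=\sum_l(k^2|\hat g_l|^2+\frac l2|\hat d_l|^2)$. Among the $N$ indices starting at $l$, some $j$ has $|\hat g_j|^2\le e/(Nk^2)$. By Cauchy-Schwarz, $|\hat g_l-\hat g_j|^2\le2e\sum_{1\le a<N}1/a$.

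With $N=\lceil k^{-2}\rceil$, this bounds $|\hat g_l|^2/e$ by a fixed integrable function of $k$. So $\|\hat g_l\|_1\le C\|g\|$. Since $g_l$ vanishes at infinity,

$$\sup_l\|g_l\|_\infty\le C\|g\| ,\tag{S3}$$

and $\mathcal E$ is a Hilbert space.

Finite sequences of $C_c^\infty$ functions are dense in $\mathcal E$. To see this, first remove small $|k|$, which makes $\sum_l\|g_l\|_2^2$ finite. Then cut off linearly between $l=N$ and $l=2N$, and approximate the remaining functions in $H^1$.

*The functional $\mathcal A$.* By (S3), $\mathcal A$ is analytic on $\mathcal E$, and its Hessian is uniformly positive on bounded sets. For $d$ vanishing at infinity,

$$\Big|\int_0^{d(x)}\sqrt V\Big|\le\|d'\|_2\Big(\int V(d)\Big)^{1/2}.\tag{S4}$$

So a bound on $\mathcal A[g]$ bounds all $\|d_l\|_\infty$, and therefore bounds $\|g\|$.

**Lemma 1.** *For each $w\in L^2$ there is $g\in\mathcal E$ with $g_1=f_w$ and $\mathcal A[g]\le\frac14\|w\|^2$. For each $g\in\mathcal E$ there is $w\in L^2$ with $f_w=g_1$ and $\frac14\|w\|^2\le\mathcal A[g]$.*

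*Proof.* Both functionals are continuous, convex and coercive. The evaluations $f_w(x)$ and $g_1(x)$ are weakly sequentially continuous. By weak compactness, it suffices to treat dense sets of $w$ and of $g$.

For $\sigma\ge1$ let $\omega_1(\sigma,y)=\sigma^{-2}w(1/\sigma,y/\sigma)$. Time inversion turns the bridge into a Brownian motion $W$ with generator $\partial^2$, so that

$$f_w(x)=\ln\mathbb E\,e^{\int_1^\infty\omega_1(\sigma,x+W_{\sigma-1})d\sigma},\qquad \|w\|^2=\int_1^\infty\sigma\|\omega_1(\sigma)\|_2^2\,d\sigma .$$

Consider solutions, of Schwartz class in $y$, of

$$-\partial_\sigma\gamma_l=\gamma_l''+\gamma_l'^2+\omega_l,\qquad \omega_{l+1}=\omega_l+2\gamma_l'' .\tag{S5}$$

Put $\kappa_l=\int\gamma_l'^2$, $d=\gamma_{l+1}-\gamma_l$ and $b=\gamma_{l+1}+\gamma_l$. Then $-\partial_\sigma d=b''+b'd'$. Integration by parts gives

$$2\,\partial_\sigma\kappa_l=\|\omega_{l+1}\|_2^2-\|\omega_l\|_2^2,\qquad \partial_\sigma\int V(d)=\kappa_{l+1}-\kappa_l .$$

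Therefore $E_N=\sum_{l\le N}\big(\frac\sigma2\kappa_l+\frac l2\int V(\gamma_{l+1}-\gamma_l)\big)$ satisfies

$$\partial_\sigma E_N=\frac\sigma4\big(\|\omega_{N+1}\|_2^2-\|\omega_1\|_2^2\big)+\frac N2\kappa_{N+1}.\tag{S6}$$

For the first claim, take $\omega_1\in C_c^\infty((1,\Sigma)\times\mathbb R)$. Solve (S5) successively for $l=1,2,\dots$, with $\gamma_l(\Sigma)=0$ and $\sigma$ decreasing. Each step is a linear heat equation for $e^{\gamma_l}$. The sequence $g=\gamma(1)$ has $g_1=f_w$, and (S6) gives $E_N(1)\le\frac14\|w\|^2$ for every $N$.

For the second claim, take $g_l\in C_c^\infty$ with $g_l=0$ for $l>N$. Set $\gamma_{N+1}=\omega_{N+1}=0$. For $l=N,\dots,1$, solve

$$\partial_\sigma e^{-\gamma_l}=(\partial_y^2+\omega_{l+1})e^{-\gamma_l},\qquad\gamma_l(1)=g_l,$$

and put $\omega_l=\omega_{l+1}-2\gamma_l''$. This solves (S5). By (S6),

$$E_N(\Sigma)+\int_1^\Sigma\frac\sigma4\|\omega_1\|_2^2\,d\sigma=\mathcal A[g]\qquad\text{for all }\Sigma>1 .$$

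Hence $\frac14\|w\|^2\le\mathcal A[g]$ and $\kappa_l(\Sigma)=O(1/\Sigma)$. By (S4) and $\gamma_{N+1}=0$, we get $\|\gamma_1(\Sigma)\|_\infty\to0$. The Feynman-Kac formula on $[1,\Sigma]$, with $\Sigma\to\infty$, now gives $g_1=f_w$. ∎

By Lemma 1, the infimum (S2) is attained and equals $\min\{\mathcal A[g]:g_1(x_i)=H_i\}$. The latter problem has a unique minimizer $g^H$, which is analytic in $H$ by the implicit function theorem. Thus $\Phi$ is analytic. Its Hessian $\Phi''$ is a Schur complement of that of $\mathcal A$, so it is positive definite.

Write $f^H=g_1^H$ and $\mu=\nabla\Phi(H)$. Then $\mathcal A'[g^H]g=\sum_i\mu_ig_1(x_i)$. Uniform convexity and Lemma 1 give, for $w$ in any bounded set,

$$\tfrac14\|w\|^2-\Phi(H)-\sum_i\mu_i\big(f_w(x_i)-H_i\big)\ge c\,\|f_w-f^H\|_\infty^2 ,\qquad c>0.\tag{S7}$$

## 3. Scattering data and the optimal noise

Put $q_i=G(x_i)e^{H_i}$ and $z_i=-\mu_i/q_i$. For $w\in L^2$, let $q=q_w$ and $p(s,x)=\sum_iz_iZ_w(s,x;1,x_i)$, so that

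$$\partial_sq=q''+wq,\qquad-\partial_sp=p''+wp .$$

By (S7), a minimizer of (S2) has $f_w=f^H$ and is a critical point of the left side of (S7). The latter means that $w=-2pq$.

Call a function *regular* if it is smooth for $0<s<1$ and all its derivatives decay faster than any exponential in $x$, locally uniformly in $s$. When $w=-2pq$, the bounds of Section 1 and interior parabolic estimates show that $p,q,w$ are regular.

For any regular $w\in L^2$, set $\tilde p=pe^{\lambda^2s-\lambda x}$, $\tilde q=qe^{\lambda x-\lambda^2s}$, and

$$\mathsf U=\begin{pmatrix}0&\tilde p\\ \tilde q&0\end{pmatrix},\qquad \mathsf W=\begin{pmatrix}pq&-\tilde p'-2\lambda\tilde p\\ \tilde q'-2\lambda\tilde q&-pq\end{pmatrix}.$$

Let $L$ and $R$ be the transfer matrices of $\partial_x-\mathsf U$ over $(-\infty,x)$ and $(x,\infty)$, and let $M=RL$. They are entire in $\lambda$ and have determinant one. Direct computation gives

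$$\partial_s\mathsf U-\partial_x\mathsf W+[\mathsf U,\mathsf W]=(w+2pq)\begin{pmatrix}0&-\tilde p\\ \tilde q&0\end{pmatrix}=:\mathsf E,\qquad \partial_sM=\int R\,\mathsf E\,L\,dx .\tag{S8}$$

When $w=-2pq$, it follows that $M$ is independent of $s$. Likewise $\partial_sL=\mathsf WL$ and $\partial_sR=-R\mathsf W$.

*The limit $s\to0$.* We have

$$M_{21}=\int\tilde q+\int_{a<b<a'}\tilde q(a)\tilde p(b)\tilde q(a')+\cdots .$$

As $s\to0$, $\tilde q$ tends to $\delta$ while $\tilde p$ stays bounded. The terms after the first have total size $O(\iint|a-a'|\,|\tilde q(a)\tilde q(a')|)$, which tends to zero. So when $w=-2pq$,

$$M_{21}=1 .\tag{S9}$$

The same proof applies on a time interval $[0,s_0]$ when $p(s_0,\cdot)$ is any smooth function decaying faster than every exponential.

*The limit $s\to1$.* Here $q$ converges to $q(1,\cdot)$ and $p$ concentrates to $\sum_iz_i\delta_{x_i}$. Transfer matrices are locally Lipschitz in the $L^1$ norm of $\mathsf U$. We may therefore drop $\tilde q$ on small intervals around the $x_i$, and drop $\tilde p$ elsewhere. In the limit, the transfer matrices across the point $x_i$ and across an interval $J$ containing no $x_i$ are

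$$\begin{pmatrix}1&\zeta_i\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\ \int_J\tilde q&1\end{pmatrix},\qquad\zeta_i=z_ie^{\lambda^2-\lambda x_i}.\tag{S10}$$

At a minimizer, define $\mathsf a:L^2\to\mathbb R^n$ by $(\mathsf a\psi)_i=\sqrt2\,Df_w(x_i)\psi$, and set

$$\mathsf S=2\sum_iz_iD^2q_w(1,x_i),\qquad \mathsf F=\mathsf a^*\mathrm{diag}(\mu)\,\mathsf a,\qquad \mathsf Q=1+\mathsf S+\mathsf F .$$

The operator $\mathsf S$ is Hilbert-Schmidt, and $\mathsf Q/2$ is the Hessian of the left side of (S7).

**Lemma 2.** *The minimizer $w^H$ of (S2) is unique, $\mathsf Q$ is positive and invertible, and $w^H$ is analytic in $H$. If $f_{w_k}(x_i)\to H_i$ for all $i$ and $\limsup\frac14\|w_k\|^2\le\Phi(H)$, then $w_k\to w^H$ in $L^2$.*

*Proof.* Two minimizers have the same $z$ and the same $q(1,\cdot)$. By (S10) they have the same $M$.

Fix $(s,x)$, and conjugate by a diagonal matrix so that the entries of $\mathsf U$ at $x'$ become $pe^{-\lambda(x'-x)}$ and $qe^{\lambda(x'-x)}$. Form the matrices with columns

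$$Y_+=[Le_1,\;R^{-1}e_2],\qquad Y_-=[R^{-1}e_1,\;Le_2].$$

By the ordered series, $Y_\pm-1$ is the Laplace transform of an integrable function on a half-line. It tends to zero as $|\lambda|\to\infty$ in $\pm\mathrm{Re}\,\lambda\ge0$.

Mark the second minimizer by $\circ$. The entire matrix $\Pi=L(L^\circ)^{-1}=R^{-1}R^\circ$ satisfies $\Pi Y_\pm^\circ=Y_\pm$. By Liouville's theorem, $\Pi=1$. Thus $L=L^\circ$ for every $(s,x)$, and differentiating in $x$ shows that the minimizers agree.

Next, (S7) gives $\langle\psi,\mathsf Q\psi\rangle\ge c\sup_x|Df_w(x)\psi|^2$. Suppose the left side vanishes. Then $Df_w(x)\psi=0$ for all $x$, and $(1+\mathsf S)\psi=0$.

Vary the noise as $w+\theta\psi$ at fixed $z$, and denote $\partial_\theta|_{\theta=0}$ by a dot. The last equation reads $\psi=-2(\dot pq+p\dot q)$, so $\psi$ is regular by the same parabolic estimates. It also says that the factor $w+2pq$ in (S8) vanishes to first order in $\theta$. By Section 1, this factor is $O(\theta^2)(s(1-s))^{-1/2}$, uniformly in $x$.

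Moreover, $q(1,\cdot)$ changes only by a factor $1+O(\theta^2)$. Integrating (S8) from $s$ to $1$ gives $\dot M=0$ for every $s$. The entire matrix $\dot LL^{-1}=-R^{-1}\dot R$ then equals $\dot Y_\pm Y_\pm^{-1}$, which tends to zero at infinity. Hence $\dot L=0$, so $\dot p=\dot q=0$ and $\psi=0$. Since $\mathsf Q-1$ is compact, $\mathsf Q$ is invertible.

Finally, every weak limit point of $w_k$ is a minimizer, and $\limsup\|w_k\|\le\|w^H\|$. This gives strong convergence. In particular $w^H$ is continuous in $H$. The implicit function theorem, applied to $w=2\sum_i\mu_iDf_w(x_i)$, shows that it is analytic. ∎

Differentiating this last equation gives $\mathsf Q\,dw=\sqrt2\,\mathsf a^*d\mu$. Since $dH=\mathsf a\,dw/\sqrt2$,

$$\mathsf a\mathsf Q^{-1}\mathsf a^*=(\Phi'')^{-1}.\tag{S11}$$

## 4. Evaluation of $\Phi(H)$

*The bilinear equations.* Take $w=w^H$ and $s=1$, so that $q=Ge^{f^H}$. By (S10), $L_{11}$ and $R_{22}$ are constant on $(x_i,x_{i+1})$. Call their values $\alpha_i$ and $\beta_i$. With $b=L_{21}(x_i-)$ and $c=R_{21}(x_i+)$,

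$$\alpha_i=\alpha_{i-1}+\zeta_ib,\qquad\beta_{i-1}=\beta_i+\zeta_ic,\qquad M_{21}=c\,\alpha_i+\beta_ib .$$

Therefore $\alpha_i\beta_{i-1}-\alpha_{i-1}\beta_i=\zeta_iM_{21}=\zeta_i$, which is the first equation in (5).

Let $j(x)$ be the number of points $x_l<x$. Then (S10) also gives

$$\alpha_i-\alpha_{i-1}=z_i\int_{-\infty}^{x_i}q(x)e^{\lambda(x-x_i)}\alpha_{j(x)}\,dx,\qquad \beta_{i-1}-\beta_i=z_i\int_{x_i}^\infty q(x)e^{\lambda(x-x_i)}\beta_{j(x)}\,dx .\tag{S12}$$

By induction, $\alpha_i$ and $\beta_i$ have the form (4), and the second equation in (5) holds. The functions $u_i,v_i$ are continuous, decay faster than any exponential, and are analytic in $H$. The family vanishes at $H=0$, where $H\mapsto z$ is a local diffeomorphism because $\Phi''>0$. This proves existence in (a).

*Uniqueness.* Work in the Banach algebra of Fourier transforms of $L^1$ functions. For a small solution of (5), put $\ell_i^+=\ln(\alpha_i/\alpha_{i-1})$ and $\ell_i^-=\ln(\beta_{i-1}/\beta_i)$. Division of (5) by $\alpha_{i-1}\beta_i$ gives (9).

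On a fixed ball, the right side of (9) has size and Lipschitz constant $O(|z|)$. So a small solution is determined by $z$ and is the limit of the iteration. Any other family as in (a), evaluated at a small $H$, thus equals ours at some point $H'$ depending analytically on $H$. The second equation in (5) gives $z_i(e^{H_i}-e^{H_i'})=0$. No $z_i$ vanishes identically, so $H'=H$. Analytic continuation completes (a).

*The dilogarithm formula.* For small $H$, each $\ell_i$ is a Schwartz function of $k$. For $\lambda>0$ we have $\ell_i^+(\lambda)=\int\frac{dk}{2\pi}\frac{\ell_i}{\lambda-\mathrm ik}$. Hence

$$c_{im}=\int\frac{dk}{2\pi}(\mathrm ik)^{m-1}\ell_i,\qquad c_{i1}=z_iq_i .$$

The integral of a product of two "$+$" functions, or of two "$-$" functions, is zero. When (10) is differentiated, the terms containing variations of the $\ell_j^\pm$ therefore cancel. What remains is $z_i\partial_i\Psi=c_{i1}$, that is, $\partial_i\Psi=q_i$.

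On the other hand, $d(\Phi+\sum_iz_iq_i)=\sum_iq_i\,dz_i$, because $\mu_i=-z_iq_i$. Both functions vanish at $z=0$, so $\Psi=\Phi+\sum_ic_{i1}$. This proves the statements made about (10).

*The formula for all $H$.* The operator $k\partial_k$ preserves the "$+$" and "$-$" classes. Integration by parts gives

$$-\sum_i\int\mathrm{Li}_2(-y_i)\,dk=\sum_i\int(2k^2+\mathrm ikx_i)\,\ell_i\,dk+\sum_{i<j}\int k\,\partial_k(\ell_i^+\ell_j^-)\,dk .$$

The last sum cancels the second term of (10). So $\Psi=\sum_i(x_ic_{i2}-2c_{i3})$, which proves (8) for small $H$.

For every $H$, the Euler-Lagrange equation of $\mathcal A$ away from the $x_i$ reads $g_1''=\frac12(1-e^{g_2-g_1})$. Thus $q'(x_i-)$ and $q''(x_i-)$ exist and are analytic in $H$. By (S12),

$$\frac{\alpha_i}{\alpha_{i-1}}=1+z_i\Big(\frac{q(x_i)}{\lambda}-\frac{q'(x_i-)}{\lambda^2}+\frac{q''(x_i-)}{\lambda^3}\Big)+o(\lambda^{-3}).$$

The $c_{im}$ are therefore analytic on $\mathbb R^n$, and (8) holds everywhere. This proves (b).

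## 5. Evaluation of the fluctuation determinant

Let $\det_2$ denote the Carleman-Fredholm determinant.

**Proposition 3.** *For all $H\in\mathbb R^n$, the series (7) converges absolutely and $\mathrm{Det}(1+K)=\det_2(1+\mathsf S)$.*

*Step 1: kernels at intermediate times.* For $0<s\le1$, write $L_{11}$ and $R_{22}$ at the point $x$ in the form (4), with functions $u_x$ and $v_x$. Explicitly,

$$u_x(r)=\sum_{m\ge1}\int_{a_1<b_1<\dots<a_m<b_m<x}\delta\Big(r-\sum_j(b_j-a_j)\Big)\prod_jq(a_j)p(b_j)\,da_j\,db_j ,\tag{S13}$$

and $v_x$ is given by the mirror image of this formula. Define $k_x$ by (6), and put $K_s(y,x)=k_x(x-y)$. Then $K_1=K$.

With any exponential weight, $p$ and $q$ are bounded in $L^1$ uniformly in $s$. In addition, $p$ is bounded in $L^\infty$ for $s\le\frac12$, and $q$ is for $s\ge\frac12$. Integrate the delta function over $b_m$ or $a_1$ accordingly. With $x_\pm=\max(\pm x,0)$, we get for every $c>0$

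$$|u_x(r)|\le C_c|z|e^{-cr-cx_-},\qquad |v_x(r)|\le C_c|z|e^{-cr-cx_+}.$$

Consequently, uniformly in $s$ and for every $c$,

$$|K_s(y,x)|\le C_c|z|\exp\big(-c|x-y|-c|y|\,1_{|y|\ge|x|}\big).\tag{S14}$$

At $s=1$ this bound also holds uniformly in a complex neighborhood of any real $H$.

*Step 2: convergence of (7).* Suppose that $m_j$ of the $m$ points lie in $[j,j+1)$, and that $N\le\max|y_a|<N+1$. Apply (S14) with a large $c$ to the row of the outermost point, and with $c=1$ to the other rows. Hadamard's inequality bounds the determinant by

$$C_ce^{-cN}C^m\prod_j\tilde m_j^{\,m_j/2},\qquad\tilde m_j=\sum_lm_le^{-|j-l|},$$

where $C$ does not depend on $c$. We have $\prod_j(\tilde m_j/m_j)^{m_j}\le e^{\sum_j\tilde m_j}\le e^{Cm}$. Summing over the $m_j$, the contribution of a given $N$ is at most

$$C_ce^{-cN}\Big(\sum_{a\ge0}\frac{C^aa^{a/2}}{a!}\Big)^{2N+2}.$$

This is summable in $N$ when $c$ is large.

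Both determinants in Proposition 3 are thus analytic on $\mathbb R^n$. From now on we may assume that $H$, and hence $z$, is small.

*Step 3: the endpoints in time.* Let $\tau_m(s)=\int K_s(y_1,y_2)\cdots K_s(y_m,y_1)\,dy$. The factor whose first argument is the outermost point has the extra decay in (S14). So the integral converges absolutely, $|\tau_m|\le(C|z|)^m$, and

$$\ln\mathrm{Det}(1+K_s)=\sum_{m\ge1}\frac{(-1)^{m-1}}m\,\tau_m(s).\tag{S15}$$

As $s\to1$, (S13) converges for $x\notin\{x_i\}$ and $r>0$. By dominated convergence, (S15) tends to $\ln\mathrm{Det}(1+K)$.

As $s\to0$, we have $u_x(r)\to0$ for $r>x$, since (S13) then forces $a_1<x-r<0$. Similarly $v_x(r)\to0$ for $r>-x$. So $K_s(y,x)\to0$ whenever $|y|\ge|x|>0$. Every cyclic product contains such a factor, and (S15) tends to zero.

*Step 4: the space-time determinant.* Let $\mathsf S_s$ be the compression of $\mathsf S$ to times in $[0,s]$, and define the continuous kernel

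$$\mathsf C_s(x,x')=-2\big\langle Dq_w(s,x),(1+\mathsf S_s)^{-1}Dq_w(s,x')\big\rangle .$$

The row of $\mathsf S$ at $(s,x)$, restricted to earlier times, is $2p(s,x)Dq_w(s,x)$. In $\ln\det_2(1+\mathsf S)=\sum_{m\ge2}(-1)^{m-1}\mathrm{tr}\,\mathsf S^m/m$, single out the latest of the $m$ times. This cancels the factor $1/m$ and gives

$$\ln{\det}_2(1+\mathsf S)=2\int_0^1ds\int p(s,x)^2\,\mathsf C_s(x,x)\,dx .\tag{S16}$$

Now fix $s\in(0,1)$ and $\phi\in C_c^\infty(\mathbb R)$. Consider the equation for a noise $w$ on $[0,s]$,

$$w+2\int\big(p(s,x)+\theta\phi(x)\big)Dq_w(s,x)\,dx=0 ,$$

with $p(s,\cdot)$ held fixed. At $\theta=0$ it is solved by $w^H$, and its derivative in $w$ is $1+\mathsf S_s$. The implicit function theorem gives a solution for small $\theta$, with $\partial_\theta q(s,\cdot)=\mathsf C_s\phi$ at $\theta=0$.

Each of these solutions obeys (S9). Since $\delta M_{21}=\int(L_{11}R_{22}\,\delta\tilde q+L_{21}R_{21}\,\delta\tilde p)\,dx$ and $\phi$ is arbitrary,

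$$e^{2\lambda^2s-\lambda x}\,(L_{21}R_{21})(x)=-\int e^{\lambda y}\,[(1+K_s)\mathsf C_s](y,x)\,dy .\tag{S17}$$

*Step 5: the evolution of $K_s$.* Let $\rho=pq$, $F=L_{11}R_{22}$ and $E=L_{21}R_{22}-L_{11}R_{21}$. The equations for $L$ and $R$ give

$$F'=\tilde pE,\qquad E'=2\tilde qF-2\tilde pL_{21}R_{21},\qquad\partial_sF=2\rho F-(\tilde p'+2\lambda\tilde p)E .$$

Hence $(\partial_s+\partial_x^2+2\lambda\partial_x)F=4\rho F-2\tilde p^2L_{21}R_{21}$. Now use $e^{\lambda x}F=\int e^{\lambda y}(1+K_s)(y,x)\,dy$ and (S17). We obtain the operator identity

$$\partial_sK_s=\mathsf D+4K_s\rho+2(1+K_s)\mathsf C_sp^2,\qquad\mathsf D:=[\partial^2,K_s]+4\rho .\tag{S18}$$

By (S13) and regularity, $u_x(r)$ and $v_x(r)$ are smooth for $r\ge0$. As $x\to+\infty$, the pair $(u_x,v_x)$ tends to a limit $(u,0)$, and as $x\to-\infty$ it tends to a limit $(0,v)$. The convergence is faster than any exponential and includes derivatives.

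The functions $u$ and $v$ do not depend on $s$, because $M_{11}$ and $M_{22}$ do not. So $\partial_sK_s$ decays rapidly in both variables. By (S18), $\mathsf D$ has an ordinary kernel with the same decay. With $\varrho=\int\rho\,dx$, (S13) gives

$$u_x(0)+v_x(0)=u(0)=v(0)=\varrho,\qquad u'(0)=\frac{\varrho^2}2-\int pq',\qquad v'(0)=\frac{\varrho^2}2+\int pq' .\tag{S19}$$

*Step 6: traces.* For a kernel that is continuous on each side of the diagonal, let $\mathrm{Tr}$ be the integral of the mean of its two diagonal limits. For $K_s$ this mean is $K_s(x,x)+\varrho/2$, and $\varrho$ is constant in $s$. Thus, for all $m\ge1$,

$$\partial_s\tau_m=m\,\mathrm{Tr}(K_s^{m-1}\partial_sK_s).$$

The kernel $K_s^m(y,x)$ is smooth up to the diagonal on each side. Off the diagonal,

$$(\partial_y+\partial_x)(\partial_y-\partial_x)K_s^m=\sum_{a+b=m-1}K_s^a(\mathsf D-4\rho)K_s^b ,$$

where the term $4\rho$ is absent if $m=1$. Apply $\mathrm{Tr}$. The left side is a total derivative along the diagonal. The limits of $K_s^m$ at $+\infty$ and $-\infty$ are the one-sided convolution powers $u^{*m}(x-y)$ and $v^{*m}(y-x)$. So the left side integrates to

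$$-(u^{*m})'(0+)-(v^{*m})'(0+).$$

By (S19), this equals $-\varrho^2$ for $m=1$, $-2\varrho^2$ for $m=2$, and $0$ for $m\ge3$. Using Fubini's theorem on the right side, we find

$$\mathrm{Tr}\,\mathsf D=-\varrho^2,\qquad\mathrm{Tr}(K_s^{m-1}\mathsf D)=4\,\mathrm{Tr}(K_s^{m-1}\rho)-\varrho^2\,1_{m=2}\quad(m\ge2).$$

Differentiate (S15) and insert (S18). All series converge geometrically, locally uniformly in $s$. The two terms $\varrho^2$ cancel and the other terms telescope, leaving

$$\partial_s\ln\mathrm{Det}(1+K_s)=2\int p(s,x)^2\,\mathsf C_s(x,x)\,dx .$$

Together with Step 3 and (S16), this proves Proposition 3. ∎

Since $1+\mathsf S=\mathsf Q-\mathsf F$ and $\mathsf F$ has finite rank, (S11) gives

$${\det}_2(1+\mathsf S)={\det}_2(\mathsf Q)\,e^{\mathrm{tr}\,\mathsf F}\,\frac{\det(\Phi''-\mathrm{diag}\,\mu)}{\det\Phi''}.$$

Hence the two determinants in (3) have the same zeros, and

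$$A=\frac{\det\Phi''}{\det_2(\mathsf Q)\,e^{\mathrm{tr}\,\mathsf F}} .\tag{S20}$$

By Lemma 2 this is positive and analytic on $\mathbb R^n$. This proves (c).

## 6. Short time estimate of the joint density

Let $\epsilon=\sqrt t$ and $\eta=\sqrt{2\epsilon}$. Let $I_m$ be the $m$-fold Wiener-Itô integral on $[0,1]\times\mathbb R$. We use the following known results.

*Large deviations of finitely many chaoses* [15]. For finitely many symmetric square-integrable kernels $\psi_a$ of orders $m_a$, the vector $(\eta^{m_a}I_{m_a}(\psi_a))_a$ satisfies a large deviation principle with speed $1/\epsilon$. Its good rate function is $\inf\{\frac14\|v\|^2:\langle\psi_a,v^{\otimes m_a}\rangle=y_a\text{ for all }a\}$. The same holds for $\epsilon$-dependent kernels converging to $\psi_a$ in $L^2$.

*The log-gamma polymer* [16, 17]. Take independent inverse-gamma weights with a common parameter on a Young diagram. The logarithms of the partition functions at the border sites form a marginal of a law on real arrays $(s_{ij})$, with density proportional to

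$$\exp\Big(-\text{(a linear form in }s)-e^{-s_{11}}-\sum_{i,j}\big(e^{s_{i-1,j}-s_{ij}}+e^{s_{i,j-1}-s_{ij}}\big)\Big).$$

Terms with an index outside the diagram are omitted. In the intermediate disorder limit, the centered logarithms converge to $h(\cdot,t)$ in finite-dimensional distributions, for each fixed $t$.

This density is log-concave. Marginals and weak limits of log-concave laws are log-concave, and a log-concave law not carried by a hyperplane has a log-concave density [18]. In particular, the law of the vector $H(t)$ in (2) is log-concave.

*Shift of the noise.* By diffusive scaling, $(G(x_i)e^{H_i(t)})_i$ has the law of

$$\Big(\sum_{m\ge0}\frac{\eta^m}{m!}\,I_m\big(D^mq_0(1,x_i)\big)\Big)_i .$$

The shift $\xi\to\xi+w/\eta$ replaces $q_0$ by $q_w$ in this series. This follows from the binomial formula for $I_m$, and (S1) justifies the rearrangement.

Take any sequence $t\to0$ and any points $H^t\to H$. Evaluate $w,z,\mu,q_i,\mathsf a,\mathsf F,\mathsf Q$ at $H^t$. By Lemma 2 they converge to their values at $H$. Put

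$$Y_m=\Big(\frac{I_m(D^mq_w(1,x_i))}{m!}\Big)_i,\qquad\Delta_i=\ln\Big(1+\frac1{q_i}\sum_{m\ge1}\eta^mY_{m,i}\Big),\qquad X=\frac{\eta\,z\cdot Y_1+\mu\cdot\Delta}\epsilon .$$

Since $w=-2\sum_iz_iDq_w(1,x_i)$, the Cameron-Martin formula gives, for $\varphi\in C_c(\mathbb R^n)$,

$$\Lambda_t(\varphi):=e^{\Phi(H^t)/\epsilon}\,\mathbb E\Big[e^{\mu\cdot(H(t)-H^t)/\epsilon}\,\varphi\Big(\frac{H(t)-H^t}{\sqrt\epsilon}\Big)\Big]=\mathbb E\Big[e^X\varphi\Big(\frac\Delta{\sqrt\epsilon}\Big)\Big].\tag{S21}$$

By Section 1, $\mathbb E|Y_m|^2\le C^m$. Hypercontractivity then gives

$$\mathbb P(|Y_m|>y^m)\le e^{-cmy^2}\qquad(y\ge C).\tag{S22}$$

So $\Theta=\sup_m|Y_m|^{1/m}$ has Gaussian tails, uniformly in $t$. We split (S21) according to whether $\eta\Theta\le\delta$, for a small fixed $\delta\le\frac12$.

*The region $\eta\Theta\le\delta$.* Taylor's formula gives $\Delta/\sqrt\epsilon=\mathsf a\xi+O(\eta\Theta^2)$ and

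$$X=X_0+O(\eta\Theta^3),\qquad X_0=-\tfrac12I_2(\mathsf Q-1)-\tfrac12\mathrm{tr}\,\mathsf F .$$

The error in $X$ is at most $C\delta\Theta^2$. Since $\mathsf Q$ is uniformly positive, $e^{X_0}$ is bounded in $L^b$ for some $b>1$. By Hölder's inequality, the integrand is uniformly integrable on this region when $\delta$ is small.

The contribution of the region therefore converges to $\mathbb E[e^{X_0}\varphi(\mathsf a\xi)]$. Under this Gaussian tilt, $\mathsf a\xi$ has covariance (S11), and the total mass is $(\det_2(\mathsf Q)e^{\mathrm{tr}\,\mathsf F})^{-1/2}$. By (S20), the limit is $\int\varphi\,\nu\,dy$, where

$$\nu(y)=(2\pi)^{-n/2}\sqrt{A(H)}\;e^{-\frac12y\cdot\Phi''(H)y}.\tag{S23}$$

*The region $\eta\Theta>\delta$.* On the support of $\varphi$ we have $|\sum_m\eta^mY_m|=O(\eta)$ and $X=\eta z\cdot Y_1/\epsilon+O(\epsilon^{-1/2})$. Let $N$ be a large integer. By (S22) and Cauchy-Schwarz, the event that $|\eta^mY_m|>\delta^m$ for some $m>N$ contributes at most $Ce^{(C-cN\delta^2)/\epsilon}$. This tends to zero for large $N$.

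Off that event, and for small $t$, the vector $(\eta^mY_m)_{m\le N}$ lies in the closed set

$$\mathcal F_N=\Big\{y:\ \max_m|y_m|^{1/m}\ge\delta,\ \ \Big|\sum_my_m\Big|\le2\delta^N\Big\}.$$

By [15] and Varadhan's upper bound, the remaining contribution is at most $e^{(\gamma_N+o(1))/\epsilon}$, where

$$\gamma_N=\sup_v\Big(-\tfrac12\langle w^H,v\rangle-\tfrac14\|v\|^2\Big)=\sup_v\Big(\Phi(H)-\tfrac14\|w^H+v\|^2\Big).$$

The supremum runs over those $v\in L^2$ for which the Taylor terms of orders $1,\dots,N$ of $(q_{w^H+v}(1,x_i))_i$ form a point of $\mathcal F_N$. All such $v$ satisfy $\|v\|\ge c\delta$, with $c$ independent of $N$.

Suppose that $\gamma_N\ge0$ for infinitely many $N$. Choose admissible $v_N$ with $\frac14\|w^H+v_N\|^2\le\Phi(H)+1/N$. The Taylor series converges uniformly on bounded sets, so $f_{w^H+v_N}(x_i)\to H_i$. Lemma 2 then gives $v_N\to0$, a contradiction. Thus $\gamma_N<0$ for large $N$, and this region is negligible.

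*From weak to pointwise convergence.* We have shown that the log-concave measures $\Lambda_t$ converge vaguely to $\nu\,dy$. For small $t$ they are therefore not carried by a hyperplane. So they have log-concave densities $\nu_t$, and so does $H(t)$.

Fix $\theta\in(0,1)$, and place small balls at the vertices of a small simplex around the origin. For small $t$, each ball contains a point where $\nu_t\ge(1-\theta)\nu(0)$. By log-concavity, this bound holds on a fixed ball $B$ centered at $0$.

Log-concavity also gives $\nu_t\ge\sqrt{(1-\theta)\nu(0)\nu_t(0)}$ on $B/2$. Integrating over $B/2$ and using $\nu\le\nu(0)$, we get $\limsup\nu_t(0)\le\nu(0)/(1-\theta)$. Hence $\nu_t(0)\to\nu(0)$. By (S21) and (S23), this says that

$$t^{n/4}\,e^{\Phi(H^t)/\sqrt t}\,P(H^t,t)\longrightarrow(2\pi)^{-n/2}\sqrt{A(H)} .$$

The sequence $H^t\to H$ was arbitrary, and $A$ is continuous and positive. So (3) holds uniformly on compact sets, which proves (d) and completes the proof of the Theorem. ∎
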